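# ParaCert: Certifying Redundant Statements under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The candidate statements for a private report are often redundant: many are supported by the same records, or by nearly the same ones. Which statements coincide is itself private. We determine how much this hidden redundancy is worth under approximate differential privacy (DP).

If $m$ statements have only $K$ distinct support sets, the optimal certification margin is $\min\{K,(mK)^{1/4}\}$ records, up to logarithmic factors. For $K\ge m^{1/3}$, this is the geometric mean of $\sqrt m$, the cost of ignoring the redundancy, and $\sqrt K$, the cost if it were public. More generally, we give the optimal margin for every profile of covering numbers of the support sets. One mechanism, ParaCert, attains it on all datasets without being told the profile, and its privacy and honesty are unconditional.

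As consequences, $n$ records can certify $\widetilde\Theta(n^{2+2/(d+1)})$ statements of intrinsic dimension $d$, and every $n$-user fingerprinting code of length $m$ with $K$ column types has $mK=\widetilde\Omega(n^4)$. We also characterize the hereditary assumptions under which a fixed number of records can certify arbitrarily many statements.

## 1 Introduction

The PrivCert framework of Takahashi and Hiraoka [25] requires every statement in a private report to carry evidence that enough records support it. They settle the single-statement problem and prove that $m$ statements need a margin of $\Omega(m/\varepsilon)$ records under pure DP. They stress that this is a worst case, and that additional structure may lower the cost.

The most visible structure in their setting is redundancy. A template or a language model proposes many candidates that say nearly the same thing. One would like to pay for the number of meanings, however many sentences express them. Under pure DP this is impossible, because the hard datasets of [25] already have only two distinct support sets. We therefore work with approximate DP, where the worst-case margin is $\widetilde\Theta(\sqrt m)$ [9].

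The difficulty is that redundancy belongs to the private corpus. A semantic matcher is a black box, and two statements that agree on every record present may disagree on another possible record. One new record can split every group of paraphrases at once, so merging duplicates is not private.

**Contributions.**

1. We prove a lower bound on the certification margin for every covering profile of the support sets (Theorem 1, Section 4).
2. We give one mechanism that matches this bound on every profile, up to logarithmic factors at fixed $\varepsilon$ (Theorem 2, Section 5). It estimates all supports, so the same formula gives the optimal maximum error for one-way marginals.
3. We derive the $(mK)^{1/4}$ law, the exact exponent for each intrinsic dimension, and a lower bound for fingerprinting codes (Section 5.3).
4. We show that, under any hereditary assumption, $n$ records can certify either arbitrarily many statements or at most $O(n^3\log n)$ (Theorem 3, Section 5.4).

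Both upper bounds use a general lemma that converts stability measured by a monotone potential into worst-case privacy.

## 2 Related Work

**Query release with public structure.** The error of private counting queries has been bounded through the size, geometry and covering numbers of a known workload [4, 5, 15]. A known query class can be released if and only if its Littlestone dimension is finite [1, 14]. Those parameters refer to the whole record universe. Here the universe realizes every support pattern, and only the dataset has structure.

**Adapting to private structure.** Gaussian noise with a data-dependent covariance is used for mean estimation in [7, 8], where the number of records must exceed the dimension. Dagan et al. [10] treat anisotropic distributions with Euclidean error. A dataset with $K$ distinct support sets has rank at most $K$, and such a subspace can be learned privately at a cost linear in $K$ [20, 23]. That route gains nothing once $K\ge\sqrt m$. At $K=\sqrt m$, we show that the optimal margin is $m^{3/8}$.

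**Fingerprinting codes.** Fingerprinting codes imply lower bounds for DP [9]. Our hard datasets place a Tardos code [26] inside each step of a Boneh–Shaw code [6], and the analysis uses the derivative identity behind fingerprinting lemmas [24]. Randomly permuted repeated columns also drive the lower bounds of [22]. Earlier lower bounds on code length, including bounds for restricted families of codes, appear in [21, 26].

**Techniques.** Our batching lemma combines the exponential mechanism [19] with amplification by sampling [17]. Tracking which other records pass a random filter follows FriendlyCore [27]. We also use propose-test-release [12], comparison with the $(k+1)$-st largest value [11], rounding to a shifted grid [16], and the good sets of Malliaris and Shelah [18].

## 3 Certification with Hidden Redundancy

Fix $m$ statements and a binary matcher. We identify a record with its support pattern $r_i\in\{0,1\}^m$, so a dataset $R$ is an $n\times m$ binary matrix. Column $x_j\in\{0,1\}^n$ is the support set of statement $j$, and $N_j$ is its number of ones.

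Two distributions are $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times the probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two binary matrices differing in one row are $(\varepsilon,\delta)$-close.

**Margin.** Fix a threshold $\theta\in(0,1)$ and an error level $\beta$. A mechanism that emits a set $O\subseteq[m]$ has *margin* $W\ge0$ on $R$ if, for every $j$,
$$
N_j<\theta n\ \Longrightarrow\ \Pr[j\in O]\le\beta,
\qquad
N_j\ge\theta n+W\ \Longrightarrow\ \Pr[j\in O]\ge1-\beta .
$$
This is $(W/n,\beta)$-fine-grained certification in the sense of [25].

**Redundancy.** For $D\in\{0,\dots,n\}$, let $K_R(D)$ be the least number of Hamming balls of radius $D$ that cover the columns of $R$. Thus $K_R(0)$ counts distinct support sets, and larger $D$ allows paraphrases to disagree on some records.

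A *profile* is any function $K$ from $\{0,\dots,n\}$ to the positive integers. Let $\mathcal R(K)$ be the set of $n\times m$ datasets with $K_R(D)\le K(D)$ for all $D$. Define
$$
F_m(K):=\min_{0\le D\le n}\ \min\Big\{\sqrt m,\ \ K(D)(D+1),\ \ \big(mK(D)\big)^{1/4}+\big(m(D+1)\big)^{1/3}\Big\}.
$$

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and tildes hide powers of $\log(mn)$.

## 4 Privacy Limits for Redundant Statements

We first bound what any mechanism can gain from redundancy. The proof is in Appendix A.

**Theorem 1 (Lower bound for every profile).** *Let $\varepsilon\le1$, $\delta\le1/(100n)$ and $\beta\le1/4$, and let $K$ be any profile. If an $(\varepsilon,\delta)$-DP mechanism has margin $W$ on every dataset in $\mathcal R(K)$, then*
$$
W+2\ \ge\ c\,\min\{(1-\theta)n,\ F_{m'}(K)\},\qquad m':=\frac{m}{\log^4(3m)} .
$$

Note that $F_{m'}(K)\ge F_m(K)/\log^2(3m)$. The bound holds even if the mechanism knows $K$ and $\theta$ and controls only per-candidate errors.

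The hard datasets have $t$ layers of $u$ records, and support rises one layer at a time. Across some layer the emission rate must rise by about $1/t$. Tracing a record inside that layer takes about $u^2$ distinct columns, each repeated $t^2$ times so that the rise is visible. Hence $K\approx tu^2$ and $m\approx t^3u^2$, and the margin $tu$ is about $(mK)^{1/4}$.

## 5 An Optimal Certifier: ParaCert

We now match Theorem 1. Pseudocode and proofs are in Appendix B.

**Theorem 2 (One certifier for all profiles).** *Let $0<\varepsilon\le1$ and $0<\delta,\beta\le1/2$, and put $\ell=\log\frac{3mn}{\varepsilon\delta\beta}$. There is an $(\varepsilon,\delta)$-DP mechanism that outputs certificates $\underline N_1,\dots,\underline N_m$ such that, on every dataset $R$, with probability at least $1-\beta$,*
$$
N_j-\frac{C\ell^8}{\varepsilon^2}\,F_m(K_R)\ \le\ \underline N_j\ \le\ N_j\qquad\text{for all } j .
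$$

Emitting $j$ when $\underline N_j\ge\theta n$ gives whole-report honesty on every dataset and at every threshold. By Theorem 1 with $K=K_R$, at fixed $\varepsilon$ no private mechanism improves this margin by more than logarithmic factors on all datasets at least as redundant as $R$.

The first two terms of $F_m$ come from Gaussian noise and from stable rounding. The third needs the next two subsections.

### 5.1 Noise That Follows the Redundancy

Fix $0<p,\gamma\le1/4$. A set $T$ of records partitions the statements into *cells*: two statements share a cell if they agree on all of $T$. Let $P_T$ be the orthogonal projection of $\mathbb R^m$ that averages within cells. Let $\mathrm{Ent}(T)$ be the entropy of the cell of a uniformly random statement.

For $G\subseteq[n]$, let $T$ contain each element of $G$ independently with probability $p$, and set
$$
L_G=\gamma I+\mathbb E[I-P_T],\qquad Q_G=\psi(L_G),\qquad
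\psi(x)=\begin{cases}x-x^2,&x\le1/2,\\ 1/4,&x>1/2.\end{cases}
$$
We use Gaussian noise with covariance proportional to $Q_G^{-1}$. It is large in directions that are nearly constant on cells, which is where typical records lie. This covariance depends on the data, and two potentials control its movement:
$$
\Phi_{\rm ent}(G)=m\,\mathbb E\,\mathrm{Ent}(T),\qquad \Phi_{\det}(G)=-\log\det(4Q_G).
$$
For $i\notin G$, write $G+i=G\cup\{i\}$ and $\partial\Phi=\Phi(G+i)-\Phi(G)$.

**Lemma 1 (Potentials bound the influence of a record).**

*(a) For every dataset, every $G$ and every $i\notin G$, both increments are nonnegative, and*
$$
r_i^\top Q_{G+i}\,r_i\le\gamma m+\frac{\partial\Phi_{\rm ent}}{p},
\qquad
\big\|\log\big(Q_G^{-1/2}Q_{G+i}Q_G^{-1/2}\big)\big\|_F^2\le14\,p\,\partial\Phi_{\det}.
$$

*(b) If $K_R(D)\le K$ and $pD\le1/4$, then every $L_G$ has at most $K$ eigenvalues below $1/2$, and $0\le\Phi_{\det}(G)\le K\log(1/\gamma)$.*

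### 5.2 From Potentials to Privacy

Some records have large increments, and deleting them can give other records large increments. To avoid this cascade, we sample whole batches with a bias toward low potential.

Suppose that each $G\subseteq[n]$ has a potential $\Phi(G)$ and an output distribution $\mu_G$, both depending only on the records in $G$. Put
$$
\ell_0=\log\frac{3n}{\delta},\qquad q=\frac{\varepsilon^2}{10^4\ell_0^2},\qquad J=\Big\lceil\frac{4\log(3n)}q\Big\rceil,\qquad\delta_0=\frac{\delta}{30\ell_0}.
$$
The *batching procedure* starts with the pool $[n]$. In round $\tau=1,\dots,J$, it draws a subset $G_\tau$ of the pool with probability proportional to $q^{|G_\tau|}e^{-\Phi(G_\tau)}$. It then releases $Y_\tau\sim\mu_{G_\tau}$ and removes $G_\tau$ from the pool.

**Lemma 2 (Private batching).** *Let $\varepsilon\le1$ and $\delta\le1/2$. Assume that, for every dataset, every $G$ and every $i\notin G$, we have $\partial\Phi\ge0$ and*
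$$
\partial\Phi\le\log(1/\delta_0)\ \Longrightarrow\ \mu_{G+i}(E)\le e\,\mu_G(E)+\delta_0\quad\text{for all events }E. \tag{1}
$$
*Then $(Y_1,\dots,Y_J)$ is $(\varepsilon,\delta)$-DP. If also $0\le\Phi\le M$ on all subsets of the given dataset, then with probability at least $1-\beta$ at most $16(M+\log(J/\beta))/q$ records remain in the pool.*

Privacy requires no bound on the potential, whose range only governs how many records go uncounted. For a target margin $V$, Lemma 1 suggests the potential $p\,\Phi_{\det}+\Phi_{\rm ent}/(pV^2)$. Its range is about $pK+m/(pV^2)$. With $p=m/V^3$, this is $O(V)$ when $V^4\ge mK$.

### 5.3 The Cost of Redundant Certification

In Corollaries 1 and 2, fix $\theta$, $\varepsilon\le1$ and $\beta\le1/4$, and take $\delta=n^{-2}$ with $n$ large.

**Corollary 1 (Optimal margin).** *For every profile $K$, the optimal margin $W^\star$ on $\mathcal R(K)$ satisfies $W^\star+2=\widetilde\Theta(\min\{n,F_m(K)\})$. In particular, on datasets with at most $K\le m$ distinct support sets,*
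$$
W^\star+2=\widetilde\Theta\big(\min\{n,\ K,\ (mK)^{1/4}\}\big).
$$

Thus paraphrases are discounted but are not free. With $K$ meanings, the margin grows from $\sqrt K$ to $K$ as the number of statements grows from $K$ to $K^3$.

Say that $R$ has *intrinsic dimension* $d$ if $K_R(D)\le(2n/(D+1))^d$ for all $D$.

**Corollary 2 (Intrinsic dimension).** *Fix a real $d\ge1$ and a sufficiently small $w>0$. The largest number of statements that can be certified with margin $wn$ on all datasets of intrinsic dimension $d$ is $\widetilde\Theta(n^{2+2/(d+1)})$.*

An *$n$-user fingerprinting code* is a random $n\times m$ binary matrix with a tracer that maps words in $\{0,1\}^m$ to accused users. It must have two properties:

- For any forger who sees all rows, the probability that the word agrees with every constant column while nobody is accused is at most $1/4$.
- For any forger who sees all rows but row $i$, user $i$ is accused with probability at most $1/(20n)$.

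**Corollary 3 (Length versus column types).** *If the matrix of a fingerprinting code always has at most $K$ distinct columns, then $K=\widetilde\Omega(n)$ and $mK=\widetilde\Omega(n^4)$.*

The Tardos code has $m,K\approx n^2$, and the Boneh–Shaw code has $m\approx n^3$ and $K\approx n$. They are therefore optimal at the two ends of one trade-off.

### 5.4 Certifying Arbitrarily Many Statements

Lemma 2 also identifies when the dependence on $m$ disappears. A class of binary matrices is *hereditary* if it is closed under deleting and permuting rows and columns. The *ladder* of length $k$ is the $k\times k$ matrix whose $(a,b)$ entry is one exactly when $a\le b$.

**Theorem 3 (Ladder dichotomy).** *Fix $0<\theta<\theta+w<1$, $\beta=1/4$ and a hereditary class $\mathcal H$. For all sufficiently large $n$:*

1. *If $\mathcal H$ omits some ladder, then for every $m$ there is a $(1,n^{-2})$-DP mechanism with margin $wn$ on all $n\times m$ members of $\mathcal H$.*
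2. *If $\mathcal H$ contains every ladder, then no such mechanism exists once $m\ge Cn^3\log n$.*

The first mechanism needs only the length of the omitted ladder. Unlike the mechanisms for Littlestone classes [14], it is not given a restricted set of possible records.

## 6 Discussion and Limitations

**What is optimal.** Theorems 1 and 2 match up to logarithmic factors at fixed $\varepsilon$. We do not claim that the factor $\ell^8/\varepsilon^2$ is sharp. Optimality is relative to the covering profile, and Theorem 3 shows that structure of another kind can help further.

**Computation and scope.** The results are information-theoretic. Direct sampling of the batches takes exponential time, and we do not know whether Theorem 2 can be attained in polynomial time. The matcher is binary, and the candidates are fixed before the data are accessed.

## 7 Conclusion

We determined the cost of certifying statements whose redundancy is private. The cost is given by an explicit function of the covering numbers of the support sets, and one mechanism attains it without knowing them. For many paraphrases of $K$ meanings, a private report pays the geometric mean of the cost of its sentences and the cost of its meanings, up to a cap of about $K$.

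# Appendix

## A Proofs for Section 4

### A.1 Layered Datasets

Let $t,u\ge1$ be integers with $\lceil\theta n\rceil-1+tu\le n$. Reserve $\lceil\theta n\rceil-1$ rows as padding, and form $t$ disjoint layers of $u$ other rows. For $0\le a\le t$, let $b_a\in\{0,1\}^n$ indicate the padding together with the first $a$ layers. A dataset is *$(t,u)$-layered* if each column $x$ satisfies $b_{a-1}\le x\le b_a$ coordinatewise for some $a$.

**Lemma 3.** *Let $H=\lceil10^4u^2\log(3m)\rceil$ and $h=10^4t^2$, and assume $3tHh\le m$. For $\beta=1/4$, no $(1,\frac1{100n})$-DP mechanism has margin $tu-1$ on all $(t,u)$-layered datasets with at most $3tH$ distinct columns.*

*Proof.* Suppose that such a mechanism exists.

**Hard distribution.** For each $a\in[t]$ and $k\in[H]$, draw an independent uniform angle $\varphi_{ak}\in[0,\pi/2]$. Let the column $z_{ak}$ equal $b_{a-1}$ outside layer $a$, with independent $\mathrm{Bernoulli}(\sin^2\varphi_{ak})$ entries in that layer.

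Regard the $b_a$ and the $z_{ak}$ as $tH+t+1\le3tH$ labelled *types*. Make $h$ copies of each type, and fill up to $m$ columns with unlabelled copies of $b_0$. Assign these columns to the statements by a uniformly random permutation, and run the mechanism. Let $y_a$ and $y_{ak}$ be the emitted fractions of the $h$ labelled copies of $b_a$ and $z_{ak}$.

Condition on all the $z_{ak}$, on the dataset and on the output. The copies of a type then occupy a uniform $h$-subset of the statements having that column. Their emitted fraction has variance at most $1/(4h)$, and its mean depends only on the column. So whenever two types have equal columns, their fractions $y,y'$ satisfy
$$
\mathbb E\big[\,|y-y'|\ \big|\ z\,\big]\le h^{-1/2}. \tag{2}
$$

The column $b_0$ has fewer than $\theta n$ ones, and $b_t$ has at least $\theta n+tu-1$. Hence $\mathbb E[y_t-y_0]\ge1/2$. Writing $A_a=(y_a-y_{a-1})_+$, we get
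$$
\sum_{a=1}^t\mathbb E A_a\ge\tfrac12. \tag{3}
$$

**Correlation within a layer.** Fix $a$, and put $A=A_a$ and $\rho_k=\sin^2\varphi_{ak}$. For rows $i$ in layer $a$, define
$$
g_k=\min\{(y_{ak}-y_{a-1})_+,\,A\},\qquad
\xi_{ik}=\frac{z_{ak}(i)-\rho_k}{\sqrt{\rho_k(1-\rho_k)}},\qquad
S_i=\sum_{k=1}^Hg_k\xi_{ik}.
$$
Let $P_\varphi(x)$ be the probability that $z_{ak}=x$ given $\varphi_{ak}=\varphi$. Differentiation gives $\frac{d}{d\varphi}P_\varphi(x)=2P_\varphi(x)\sum_i\xi_{ik}$, with $\xi_{ik}$ evaluated at $(x,\varphi)$. Integrating over the angle,
$$
\mathbb E\Big[\mathbf 1\{z_{ak}=x\}\sum_i\xi_{ik}\Big]=\frac1\pi\big(\mathbf 1\{x=b_a\}-\mathbf 1\{x=b_{a-1}\}\big).
$$
Each of the events $z_{ak}=b_a$ and $z_{ak}=b_{a-1}$ has probability $\kappa=\binom{2u}u4^{-u}\ge\frac1{2u}$. Given $z$, the angles are independent of the permutation and the output. Therefore
$$
\sum_i\mathbb ES_i=\frac1{\pi\kappa}\sum_k\mathbb E\big[g_k\big(\mathbf 1\{z_{ak}=b_a\}-\mathbf 1\{z_{ak}=b_{a-1}\}\big)\big].
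$$
We always have $A-|y_{ak}-y_a|\le g_k\le|y_{ak}-y_{a-1}|$. By Chernoff's bound, at least $H\kappa/2$ indices $k$ have $z_{ak}=b_a$, except with probability $e^{-H\kappa/8}$. Using (2) and $0\le A\le1$,
$$
\sum_i\mathbb ES_i\ge\frac H{2\pi}\Big(\mathbb EA-e^{-H\kappa/8}-\frac4{\sqrt h}\Big). \tag{4}
$$

**Applying privacy.** Fix $i$. Resample the entries $z_{ak}(i)$, $k\in[H]$, keeping the angles and the permutation. The new dataset is adjacent to the old one and has the same joint law with the angles and the permutation. Compute $g'_k$ and $A'$ from the output on the new dataset, and put $S'_i=\sum_kg'_k\xi_{ik}$ with the original $\xi_{ik}$.

Given the angles, the $\xi_{ik}$ are independent with mean zero and variance one, and they are independent of $g'$. Hence
$$
\mathbb E|S_i'|\le\mathbb E\Big(\sum_k g_k'^2\Big)^{1/2}\le\sqrt H\,\mathbb EA'=\sqrt H\,\mathbb EA .
$$
Now condition on everything except the mechanism's coins. Then $|S_i|$ and $|S'_i|$ are the same function of the two outputs, bounded by $\sum_k|\xi_{ik}|$. This bound has expectation at most $H$. So privacy, with $\delta=\frac1{100n}$, gives
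$$
\mathbb E|S_i|\le e\sqrt H\,\mathbb EA+\delta H .
$$
Sum over the $u$ rows and compare with (4). Since $\sqrt H\ge4\pi eu$,
$$
\mathbb EA\le2e^{-H\kappa/8}+\frac8{\sqrt h}+4\pi u\delta .
$$
Finally, sum over the layers, using $t\le m$ and $tu\le n$. The total is at most $0.01+0.08+0.13<1/2$, which contradicts (3). ∎

### A.2 Proof of Theorem 1

Let $V=\lceil W\rceil+1$ and $\lambda=C_0\log(3m)$, where $C_0$ is a large constant. Suppose that the conclusion fails, with $c$ small enough in terms of $C_0$. Then $2V\le(1-\theta)n$, and for every $D$,
$$
\lambda V\le\sqrt m,\qquad 5V\le K(D)(D+1),\qquad\lambda V\le(mK(D))^{1/4}+(m(D+1))^{1/3}. \tag{5}
$$
Set $u=\lceil\lambda V^3/m\rceil$ and $t=\lceil V/u\rceil$. The first inequality in (5) gives $u\le V$, so $V\le tu\le2V$ and the layers fit. Moreover,
$$
3tHh=O\big(t^3u^2\log(3m)\big)=O\big(V^3\log(3m)/u\big)=O(m/C_0),
$$
so Lemma 3 applies. Since $tu-1\ge W$, it suffices to show that all datasets in that lemma belong to $\mathcal R(K)$. Fix $D$.

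**Case $u\le D+1$.** Let $g=\lfloor(D+1)/u\rfloor\ge(D+1)/(2u)$, and take the centres $b_0,b_g,b_{2g},\dots$. Every layered column either equals a centre or lies at distance less than $gu\le D+1$ from one. By (5), $t/g\le4V/(D+1)<K(D)$. So the number of centres, $\lfloor t/g\rfloor+1$, is at most $K(D)$.

**Case $u>D+1$.** Here $\lambda V^3/m>D+1$. Hence $u\le2\lambda V^3/m$ and $(m(D+1))^{1/3}\le\lambda^{1/3}V\le\lambda V/2$. The last inequality in (5) then gives $V^4/m\le16K(D)/\lambda^4$. The number of distinct columns is at most
$$
3tH=O\big(Vu\log(3m)\big)=O\big(\lambda V^4\log(3m)/m\big)=O\big(K(D)\log(3m)/\lambda^3\big),
$$
which is at most $K(D)$ for large $C_0$. ∎

## B Additional Details and Proofs for Section 5

### B.1 The ParaCert Algorithm

**Algorithm 1 (ParaCert).** Give each private step a $1/(C\log(3m))$ share of $\varepsilon$, $\delta$ and $\beta$. The steps are specified in Section B.4.

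1. Compute certificates by adding Gaussian noise to the counts.
2. Compute certificates by rounding to a privately chosen grid.
3. For each power of two $V$ with $V^3\ge4m$ and $4V^2\le m$:
   - run the batching procedure with $p=m/V^3$ and $\gamma=V^2/m$;
   - repair the estimate $Y=\sum_\tau Y_\tau$ to obtain certificates.
4. For each statement, output the largest certificate obtained.

We use the following published facts.

- **Gaussian mechanism** [13, Theorem A.1]. For $\varepsilon<1$, adding independent Gaussian noise of standard deviation $2s\sqrt{\log(2/\delta)}/\varepsilon$ to a vector of $\ell_2$-sensitivity $s$ is $(\varepsilon,\delta)$-DP.
- **Advanced composition** [13, Theorem 3.20]. Suppose two $J$-step processes have $(a,b)$-close conditional laws after every history. Then, for any $\delta'>0$, their joint laws are $\big(a\sqrt{2J\log(1/\delta')}+Ja(e^a-1),\ Jb+\delta'\big)$-close.
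- **AboveThreshold** [13, Theorem 3.23]. Add $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold and independent $\mathrm{Lap}(4/\varepsilon)$ noise to each query in a list of sensitivity-one queries. Reporting the first noisy query that reaches the noisy threshold, if any, is $\varepsilon$-DP.
- **Derivative of a matrix function** [2, Theorem V.3.3]. Let $\psi$ be $C^1$, and let $L_\tau$ be a smooth path of symmetric matrices. In an eigenbasis of $L_\tau$ with eigenvalues $x_a$, the derivative of $\psi(L_\tau)$ has entries $\psi[x_a,x_b]\,\dot L_{ab}$. Here $\psi[x,y]$ is the divided difference, and $\psi[x,x]=\psi'(x)$.
- **Path length** [3, Theorem 6.1.6]. Every $C^1$ path $Q_\tau$ of positive definite matrices satisfies
$$
\|\log(Q_0^{-1/2}Q_1Q_0^{-1/2})\|_F\le\int_0^1\|Q_\tau^{-1/2}\dot Q_\tau Q_\tau^{-1/2}\|_F\,d\tau .
$$

### B.2 Proof of Lemma 1

Refining a partition enlarges the space of vectors that are constant on cells, so $P_T\preceq P_{T+i}\preceq I$. With $T$ sampled from $G$,
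$$
L_{G+i}=L_G-\Delta,\qquad\Delta:=p\,\mathbb E[P_{T+i}-P_T],\qquad0\preceq\Delta\preceq pL_G .
$$
The eigenvalues of $L_G$ and $L_{G+i}$ lie in $[\gamma,5/4]$. On this interval $\psi$ is $C^1$ and concave, with $0\le\psi'\le1$ and $x/5\le\psi(x)\le x$.

**The mean.** For a cell $X$ of $T$, let $\alpha_X$ be the average of $r_i$ on $X$. The binary entropy of $\alpha$ is at least $\alpha(1-\alpha)$. The chain rule for entropy therefore gives
$$
r_i^\top(I-P_T)r_i=\sum_X|X|\alpha_X(1-\alpha_X)\le m\big(\mathrm{Ent}(T+i)-\mathrm{Ent}(T)\big).
$$
The right side has expectation $\partial\Phi_{\rm ent}/p$, so this increment is nonnegative. The first inequality follows from $Q_{G+i}\preceq L_{G+i}\preceq L_G$ and $\|r_i\|^2\le m$.

**The covariance.** For $\tau\in[0,1]$, let $L_\tau=L_G-\tau\Delta$ and $Q_\tau=\psi(L_\tau)$. Since $L_\tau\succeq(1-p)L_G$, we have $\Delta\preceq\frac{4p}3L_\tau$. The matrices $\Delta^{1/2}L_\tau^{-1}\Delta^{1/2}$ and $L_\tau^{-1/2}\Delta L_\tau^{-1/2}$ have the same spectrum. Hence
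$$
\Delta L_\tau^{-1}\Delta\preceq\tfrac{4p}3\Delta .
$$
Work in an eigenbasis of $L_\tau$, with eigenvalues $x_a$, and put
$$
v(\tau):=-\frac d{d\tau}\log\det Q_\tau=\sum_a\frac{\psi'(x_a)}{\psi(x_a)}\Delta_{aa}\ge0 .
$$
Its integral over $[0,1]$ is $\partial\Phi_{\det}$, which is therefore nonnegative. Concavity and $0\le\psi'\le1$ give $\psi[x_a,x_b]^2\le\psi'(x_a)+\psi'(x_b)$. Thus
$$
\begin{aligned}
\|Q_\tau^{-1/2}\dot Q_\tau Q_\tau^{-1/2}\|_F^2
&=\sum_{a,b}\frac{\psi[x_a,x_b]^2\Delta_{ab}^2}{\psi(x_a)\psi(x_b)}
\le2\sum_a\frac{\psi'(x_a)}{\psi(x_a)}\sum_b\frac{\Delta_{ab}^2}{\psi(x_b)}\\
&\le10\sum_a\frac{\psi'(x_a)}{\psi(x_a)}\,(\Delta L_\tau^{-1}\Delta)_{aa}
\le14\,p\,v(\tau).
\end{aligned}
$$
The path-length bound and Cauchy–Schwarz complete part (a).

**Few small eigenvalues.** Assign each column to a centre within distance $D$, forming at most $K$ clusters. Call a statement *regular* if its column agrees with its centre on all of $T$. Each statement is irregular with probability at most $pD$.

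The regular statements of a cluster share a cell. So the cell partition is refined by the partition into these regular sets and irregular singletons.

Let $y\in\mathbb R^m$ sum to zero on every cluster. Consider a cluster $X$ of size $s$ with $b<s$ irregular statements and regular set $X'$. Then
$$
\frac1{s-b}\Big(\sum_{j\in X'}y_j\Big)^2=\frac1{s-b}\Big\langle\mathbf 1_{X'}-\frac{s-b}s\mathbf 1_X,\ y\Big\rangle^2\le\frac bs\sum_{j\in X}y_j^2 .
$$
Since $\mathbb E[b/s]\le pD$, the regular sets contribute at most $pD\|y\|^2$ in expectation to the squared norm of the refined projection. The irregular singletons contribute at most the same amount. Hence $\mathbb E\|P_Ty\|^2\le2pD\|y\|^2\le\frac12\|y\|^2$.

It follows that $y^\top L_Gy\ge\frac12\|y\|^2$ on a subspace of codimension at most $K$. So at most $K$ eigenvalues are below $1/2$. Each of them contributes between $0$ and $\log(1/\gamma)$ to $\Phi_{\det}$, and the others contribute zero. ∎

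### B.3 Proof of Lemma 2

**Privacy.** Fix a row $i$, and compare the runs with initial pools $[n]$ and $[n]\setminus\{i\}$. We prove closeness of the larger transcript $(G_\tau\setminus\{i\},Y_\tau)_{\tau\le J}$.

For a set $U\not\ni i$, let $\mathsf A_U$ and $\mathsf B_U$ be the laws of one transcript entry when the pool is $U$ and $U+i$. Let $Z$ and $Z^+$ be the two normalizing constants. Since $\partial\Phi\ge0$, we have $Z\le Z^+\le(1+q)Z$. For an event $E$ with sections $E_G$,
$$
\mathsf B_U(E)=\frac1{Z^+}\sum_{G\subseteq U}q^{|G|}e^{-\Phi(G)}\Big(\mu_G(E_G)+q\,e^{-\partial\Phi}\mu_{G+i}(E_G)\Big).
$$
We always have $e^{-\partial\Phi}\mu_{G+i}(E_G)\le e\,\mu_G(E_G)+\delta_0$. This follows from (1) when $\partial\Phi\le\log(1/\delta_0)$, and from $e^{-\partial\Phi}\le\delta_0$ otherwise. Therefore
$$
\frac{\mathsf A_U(E)}{1+q}\le\mathsf B_U(E)\le(1+eq)\,\mathsf A_U(E)+q\delta_0 ,
$$
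so $\mathsf A_U$ and $\mathsf B_U$ are $(3q,q\delta_0)$-close.

A transcript history determines $U$. In the run without $i$, the next entry has law $\mathsf A_U$. In the run with $i$, its law is a mixture of $\mathsf A_U$ and $\mathsf B_U$, according to whether $i$ has already left the pool. Every such mixture is $(3q,q\delta_0)$-close to $\mathsf A_U$.

Apply advanced composition with $\delta'=\delta/6$, using $Jq\le5\ell_0$. The two runs are $(\varepsilon/2,\delta/3)$-close. Two datasets that differ in row $i$ have the same run without $i$. Their outputs are therefore $(\varepsilon,(1+e^{1/2})\delta/3)$-close, which proves privacy.

**Remaining records.** Suppose $0\le\Phi\le M$. The law of a batch from pool $U$ has density at most $e^M$ with respect to independent inclusion at rate $q/(1+q)\ge q/2$. By Chernoff's bound,
$$
\Pr\big[|G|<q|U|/4\big]\le e^{M-q|U|/16}.
$$
This is at most $\beta/J$ while $|U|\ge16(M+\log(J/\beta))/q$. So, with probability at least $1-\beta$, every round above this size multiplies the size of the pool by at most $1-q/4$. Since $(1-q/4)^Jn<1$, the claim follows. ∎

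### B.4 Proof of Theorem 2

Within each step, $\varepsilon,\delta,\beta$ denote that step's shares. This changes $\ell$ by at most a constant factor. Fix $D$ and put $K=K_R(D)$.

**Gaussian certificates.** The count vector has sensitivity $\sqrt m$. Add Gaussian noise and subtract a $(1-\beta)$-probability bound on its largest absolute entry. This gives valid certificates with error $O(\ell\sqrt m/\varepsilon)$.

**Grid certificates.** For integers $0\le v<s\le n$, let
$$
\mathrm{gap}(s,v)=\min_j\operatorname{dist}(N_j,\ v+s\mathbb Z).
$$
These queries have sensitivity one. Run AboveThreshold on them in increasing order of $s$. Choose $\alpha=O(\ell/\varepsilon)$ so that the total noise in every comparison is at most $\alpha$, except with probability $\min\{\beta,\delta\}$, and use the threshold $\alpha+2$. If a pair is accepted, round every $N_j$ down to $v+s\mathbb Z$. Otherwise output zeros. These certificates are always valid.

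Except with probability $\delta$, no pair with gap below $2$ is accepted. For a pair with gap at least $2$, the rounded vector is the same on all adjacent datasets. The choice of pair is $\varepsilon$-DP, so the step is $(\varepsilon,\delta)$-DP.

The counts lie in $K$ intervals of $2D+1$ integers. For each $s$, at most $K(2D+4\alpha+5)$ residues $v$ have gap below $2\alpha+2$. Let $s_0$ be the least integer above this bound. If $s_0\le n$, a pair with $s\le s_0$ is accepted, except with probability $\beta$. If $s_0>n$, the error is at most $n<s_0$ in any case. So the error is $O(\ell K(D+1)/\varepsilon)$.

**Privacy of the batched estimate.** Fix $V$ as in Algorithm 1, so that $p,\gamma\le1/4$. Put $\Lambda=\log(1/\delta_0)$, $\eta=c/\Lambda$ and $\sigma=2V/\eta$. Run the batching procedure with
$$
\mu_G=\mathcal N\Big(\sum_{i\in G}r_i,\ \sigma^2Q_G^{-1}\Big),\qquad
\Phi=\Lambda\Big(\frac{14p}{\eta^2}\,\Phi_{\det}+\frac{\Phi_{\rm ent}}{pV^2}\Big).
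$$
By Lemma 1(a), $\partial\Phi\ge0$. If $\partial\Phi\le\Lambda$, the same lemma gives
$$
r_i^\top Q_{G+i}r_i\le2V^2,\qquad\|\log(Q_G^{-1/2}Q_{G+i}Q_G^{-1/2})\|_F\le\eta .
$$
An affine change of variables then turns $\mu_{G+i}$ into $\mathcal N(0,I)$ and $\mu_G$ into $\mathcal N(\nu,\operatorname{diag}(1/\lambda_a))$, with $\|\nu\|\le\eta$ and $\sum_a(\log\lambda_a)^2\le\eta^2$. The log-likelihood ratio at a point $z$ is
$$
\frac12\sum_a(\lambda_a-1-\log\lambda_a)+\frac12\sum_a\lambda_a\nu_a^2+\frac12\sum_a(\lambda_a-1)(z_a^2-1)-\sum_a\lambda_a\nu_az_a .
$$
The first two sums are $O(\eta^2)$. For $z\sim\mathcal N(0,I)$, the last two are sums of independent centred subexponential variables, with coefficient vectors of Euclidean norm $O(\eta)$. By Bernstein's inequality, the total is at most $C\eta\Lambda$, except with probability $\delta_0$. For small $c$ this is at most $1$, which proves (1). Lemma 2 now gives privacy on all datasets.

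**Accuracy of the batched estimate.** Suppose that
$$
V^4\ge mK,\qquad V^3\ge4m(D+1). \tag{6}
$$
Then $pD\le1/4$, $pK\le V$ and $m/(pV^2)=V$. Lemma 1(b) and $0\le\Phi_{\rm ent}\le m\log m$ give $0\le\Phi\le O(\ell^4V)$. By Lemma 2, $O(\ell^6V/\varepsilon^2)$ records go uncounted, except with probability $\beta$.

Let $\Pi_\tau$ project onto the eigenvectors of $L_{G_\tau}$ with eigenvalue below $1/2$. It has rank at most $K$, and
$$
Q_{G_\tau}^{-1}\preceq4I+\frac2\gamma\,\Pi_\tau .
$$
The matrix $\sum_\tau\Pi_\tau$ has trace at most $JK$. So at most $K/\gamma\le V^2$ of its diagonal entries exceed $J\gamma$.

Given the batches, $Y=\sum_\tau Y_\tau$ is Gaussian and centred at the sum of the counted records. Outside those $V^2$ coordinates, its variance is at most $6J\sigma^2$. Thus, except with probability $2\beta$,
$$
|Y_j-N_j|=O(\ell^6V/\varepsilon^2)\quad\text{for all but at most }V^2\text{ statements}. \tag{7}
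$$

**Repair.** Treat $Y$ as public, and put $k=V^2<m$. Let $\zeta$ be the $(k+1)$-st largest of the numbers $|N_j-Y_j|$. Define
$$
e_j=\operatorname{sign}(N_j-Y_j)\,\big(|N_j-Y_j|-\zeta\big)_+ .
$$
At most $k$ of the $e_j$ are nonzero. Replacing a record changes $\zeta$ by at most one and each $e_j$ by at most two. Hence $(e_1,\dots,e_m,\zeta)$ has sensitivity at most $\sqrt{8k+1}\le3V$.

Release this vector with the Gaussian mechanism, obtaining $\hat e_j$ and $\hat\zeta$. Except with probability $\beta$, all noise entries are bounded in absolute value by a public number $B=O(\ell V/\varepsilon)$. Output the certificates
$$
Y_j+\hat e_j-\hat\zeta-2B .
$$
Since $|Y_j+e_j-N_j|\le\zeta$, they then lie in $[N_j-2\zeta-4B,\ N_j]$. This holds on every dataset and for every $V$. Under (6), the bound (7) also gives $\zeta=O(\ell^6V/\varepsilon^2)$.

**Combining the steps.** There are $O(\log(3m))$ steps, so basic composition gives privacy. By a union bound, all the stated guarantees hold together with the required probability. The largest certificate is then valid, and it is at least as accurate as each of the others.

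Let $V$ be the least power of two satisfying (6). Then $V=O\big((mK)^{1/4}+(m(D+1))^{1/3}\big)$. If $4V^2\le m$, the algorithm tries this value. Otherwise $\sqrt m<2V$, and the Gaussian certificates already achieve the same bound.

So all three terms of $F_m$ are attained, for the minimizing $D$ in particular. Passing from the shares to the total budget turns $\ell^6/\varepsilon^2$ into $O(\ell^8/\varepsilon^2)$. ∎

### B.5 Proofs of the Corollaries

**Corollary 1.** Combine Theorems 1 and 2, noting that always abstaining has margin $n$. For a constant profile $K\le m$, the minimum in $F_m$ is attained at $D=0$. If $K\le m^{1/3}$, it equals $K$, and $K\le(mK)^{1/4}$. Otherwise $m^{1/3}\le(mK)^{1/4}\le\min\{K,\sqrt m\}$, so it lies between $(mK)^{1/4}$ and $2(mK)^{1/4}$. ∎

**Corollary 2.** Take $K(D)=\lfloor(2n/(D+1))^d\rfloor$. Put $m_\star=n^{2+2/(d+1)}$ and $D_\star=n^{(d-1)/(d+1)}$.

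For $m\le m_\star$, the choice $D+1=\lceil D_\star\rceil$ gives $F_m(K)=O_d\big((m/m_\star)^{1/4}n\big)$. So Theorem 2 gives margin $wn$ whenever $m\le m_\star/\operatorname{polylog}n$.

Conversely, suppose $m'\ge m_\star$. The first two terms of $F_{m'}$ are at least $n$ for every $D$. If $D+1\ge D_\star$, then $m'(D+1)\ge n^3$. Otherwise $m'K(D)\ge n^4$. Thus $F_{m'}(K)\ge n$, and Theorem 1 rules out margin $wn$ for $w<c(1-\theta)/2$ and large $n$. ∎

**Corollary 3.** Run ParaCert on the code matrix with $\varepsilon=1$, $\delta=1/(20n)$ and $\beta=1/4$. Forge the word $(\mathbf 1\{\underline N_j\ge n/2\})_j$.

Suppose that the error bound of Theorem 2 is always below $n/2$. Then the word agrees with all constant columns with probability at least $3/4$, so somebody is accused with probability at least $1/2$. Some user $i$ is therefore accused with probability at least $1/(2n)$. On the other hand, compare with the run in which row $i$ is replaced by zeros. Privacy bounds the same probability by $(e+1)/(20n)$, a contradiction.

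Hence $\min\{K,(mK)^{1/4}\}=\widetilde\Omega(n)$. ∎

### B.6 Proof of Theorem 3

**Part 2.** Apply Lemma 3 with $u=1$ and $t=\lceil wn\rceil+1$. Its hypotheses hold for large $n$ and $m\ge Cn^3\log n$. The columns of a $(t,1)$-layered dataset are nested. Such a dataset is a permuted submatrix of a sufficiently long ladder, so it belongs to $\mathcal H$.

**Part 1.** Suppose that $\mathcal H$ omits the ladder of length $k$, and let $R\in\mathcal H$. The columns shatter no set of $k$ rows, so Sauer's lemma bounds the number of distinct columns by $(n+1)^k$.

A class of Littlestone dimension at least $d$ contains a ladder of length $\lfloor\log_2d\rfloor$ [1, Theorem 3]. Hence the rows, viewed as functions on statements, have Littlestone dimension below $d:=2^k$.

Let $N_j(G)$ count the ones of column $j$ within $G$, and define the *impurity*
$$
\operatorname{imp}(G)=\max_j\min\{N_j(G),\ |G|-N_j(G)\}.
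$$
It is nondecreasing in $G$. Put $\omega=w/8$, and choose constants $\eta,a\in(0,1/2)$ with
$$
e^{-\omega/(8\eta)}\le\eta^d/8,\qquad a\log(e/a)\le\eta^d/8 .
$$

**The mechanism.** Use the batching procedure with $\varepsilon=1$, $\delta=n^{-2}$ and $\Phi=\operatorname{imp}/(8\eta)$. Let
$$
g(G)=|G|-2\operatorname{imp}(G)=\min_j\big|2N_j(G)-|G|\big| .
$$
To sample from $\mu_G$, add independent $\mathrm{Lap}(2)$ noise to $|G|$ and $g(G)$. If the noisy value of $g(G)$ exceeds $1+2\log(1/\delta_0)$, output the coordinatewise majority of the rows in $G$, multiplied by the noisy size. Otherwise output zero.

Adding a record changes the density of the two noisy numbers by a factor of at most $e$. If $g(G+i)\ge2$, the majorities of $G$ and $G+i$ coincide. If $g(G+i)\le1$, the test on $G+i$ passes with probability at most $\delta_0$. In both cases (1) holds, so the mechanism is private on all datasets.

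**Large, nearly pure batches.** Consider a pool $U$ with $|U|\ge\omega n$, and put $s=q|U|=\Omega(n/\log^2n)$.

Following [18], we first find $S\subseteq U$ with $|S|\ge\eta^d|U|$ and $\operatorname{imp}(S)\le\eta|S|$. If a set violates the impurity bound, some statement splits it into two parts, each containing more than an $\eta$ fraction. One part has smaller Littlestone dimension, and we pass to it. The process stops within $d$ steps, because dimension zero means that all rows are equal.

Sample $G\subseteq S$ at rate $q/(1+q)$. By Chernoff's bound and a union bound over distinct columns, $\operatorname{imp}(G)\le2\eta q|S|$ with probability at least $1/2$, for large $n$. The normalizing constant of the batch distribution therefore satisfies
$$
Z\ge\tfrac12(1+q)^{|S|}e^{-q|S|/4}\ge\tfrac12e^{\eta^ds/4}.
$$
The sets with $\operatorname{imp}(G)>\omega|G|$ have total weight at most $(1+qe^{-\omega/(8\eta)})^{|U|}\le e^{\eta^ds/8}$. The sets with $|G|\le as$ have total weight at most $a^{-as}(1+aq)^{|U|}\le e^{\eta^ds/8}$. So, except with probability $4e^{-\eta^ds/8}$, the batch satisfies
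$$
|G|>aq|U|\qquad\text{and}\qquad\operatorname{imp}(G)\le\omega|G| .
$$

**Accuracy.** With probability $1-o(1)$, these two inequalities hold in every round whose pool has size at least $\omega n$, and all Laplace variables are $O(\log n)$. In each such round the test passes, and the output differs from the batch's count vector by at most $\omega|G|+O(\log n)$ in every coordinate.

Since $(1-aq)^Jn<\omega n$ for large $n$, the pool falls below $\omega n$ within $J$ rounds. The records left at that point contribute error at most $\omega n+O(J\log n)$, whether or not they are selected later.

Hence $Y=\sum_\tau Y_\tau$ estimates every count within $2\omega n+O(J\log n)<wn/2$. Emitting $j$ when $Y_j\ge(\theta+w/2)n$ gives margin $wn$. No parameter in this argument depends on $m$. ∎
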